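# How Many Items Make Loading Hard? Critical Task Sizes for Various Node Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Judd showed that loading a task into a given feed-forward network is NP-hard for several sets of node functions, and took this as evidence that the choice of set is immaterial. We ask at how many items the hardness begins. We consider two-layer networks in which every output reads $d\ge3$ hidden nodes, and we allow the loader to replace each hidden node by $k$ nodes.

For logistic-linear nodes, tasks of $dk+1$ items can be loaded in polynomial time, while tasks of $dk+2$ items are NP-hard to load, even with weights of unlimited precision. For arbitrary Boolean nodes the corresponding sizes are $2^k$ and $2^k+1$. For threshold nodes the critical size is exponential in $k$ when $d$ is fixed, and exactly $k+2$ when $d$ is large. Thus raising the fan-in helps the first kind of node, does nothing for the second, and harms the third.

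## 1 Introduction

Judd [16] proved that it is NP-hard to make a given network remember a given set of items, whether its nodes are look-up tables, threshold units or logistic units. He then listed some possible escapes. The task might have few items, the network might be larger than the task requires, or every node might be given a minimum fan-in.

These three suggestions can be measured on one scale. Fix the fan-in and the factor by which the network is oversized, and let the network grow. *What is the smallest number of items at which loading becomes intractable, and does it depend on the node functions?* We find this number exactly for logistic units and for look-up tables, and show that threshold units behave like neither.

The closest earlier result is Judd's proof that three items suffice for hardness with binary nodes and no extra nodes [17]. Much later work concerns small networks and growing tasks [5,12]. There, Khot and Saket [18] showed that any constant number of extra threshold units leaves the problem hard. Chawin and Haviv [7] obtained large gaps for the related problem of low-rank matrix completion. Since the data grow with the instance, these results do not locate a critical number of items. Hardness with two items is known when the weights must come from a prescribed inventory [20].

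In the other direction, an output with as many weights as there are items can generally memorize them [19]. Our main theorem says that, for logistic units, no polynomial-time algorithm improves on this by even one item unless P = NP.

Section 2 defines the problem and Section 3 states the theorems. Sections 4 and 5 discuss what they forbid and what they allow. The proofs are in the appendix.

## 2 A Formalization of Loading with Extra Nodes

### 2.1 Tasks

A *task* $T$ consists of $t$ *items*. Each pairs a stimulus in $\{0,1\}^s$ with a response in $\{0,1,*\}^r$, where $*$ means "don't care". The stimuli are distinct. The *target* of an output node is the string in $\{0,1,*\}^t$ listing what the items require of it.

### 2.2 Network Architecture

A *$d$-architecture* $A$ has $s$ input posts, a layer of hidden nodes each reading every input post, and $r$ output nodes each reading $d$ of the hidden nodes.

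The *widened* architecture $A^k$ has a *bundle* of $k$ nodes in place of each hidden node. The nodes of a bundle may compute different functions. Each output reads all $dk$ nodes of its $d$ bundles. Thus $A^1=A$.

### 2.3 Node Functions

We use the sets of [16].

- LUFns is the set of all Boolean functions, each specified on the arguments that actually occur.
- LSFns is the set of linearly separable, or threshold, functions.
- LLFns is the set of functions $E(w_0+\sum_j w_j\xi_j)$ with real weights, where $E(x)=1/(1+e^{-x})$.
- QLFns is defined like LLFns, but with any bounded monotonic $E$.

A real output agrees with 1 if it is at least $0.9$, and with 0 if it is at most $0.1$. A *configuration* assigns a function to each node. It *performs* $T$ if every output agrees with its target wherever the target is not $*$.

### 2.4 The Computational Problem

For fixed $d,k,t$ and a node function set $\mathcal F$, the problem $Load_{\mathcal F}(d,k,t)$ is the following.

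> Given a $d$-architecture $A$ and a $t$-item task $T$ that $A$ can perform with $\mathcal F$, find a configuration of $A^k$ from $\mathcal F$ that performs $T$.

We call the problem *easy* if it has a polynomial-time algorithm, with weights written as rationals. We call it *hard* if it is NP-hard to distinguish pairs for which $A$ can perform $T$ from pairs for which even $A^k$ cannot.

A hard problem is not easy unless P = NP, because a loader's answer can be checked. For logistic nodes a rough numerical check is enough, since outputs on the correct side of $1/2$ can be made to agree by scaling their weights.

Assuming P ≠ NP, the *critical size* $\tau_{\mathcal F}(d,k)$ is the least $t$ for which the problem is not easy.

## 3 The Onset of Intractability

Throughout, $d\ge3$ and $k\ge1$.

**Theorem 1.** *$Load_{LLFns}(d,k,t)$ is easy if $t\le dk+1$ and hard if $t\ge dk+2$.*

**Theorem 2.** *$Load_{LUFns}(d,k,t)$ is easy if $t\le 2^k$ and hard if $t\ge 2^k+1$.*

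**Theorem 3.** *There is an absolute constant $C$ such that $Load_{LSFns}(d,k,t)$ is*

- *(a) easy if $t\le k+1$, or if $8\,((d+2)!)^2\ln(2t)<k$;*
- *(b) hard if $t\ge2^k+1$;*
- *(c) hard if $d\ge C\log_2(2k)$ and $t\ge Cdk$;*
- *(d) hard if $d\ge2^{k+3}$ and $t\ge k+2$.*

The critical sizes are therefore as follows.

| Node functions | $d$ fixed, $k$ growing | $k$ fixed, $d$ large |
|---|---|---|
| LLFns | $dk+2$ | $dk+2$ |
| LUFns | $2^k+1$ | $2^k+1$ |
| LSFns | $2^{\Theta(k)}$ | $k+2$ |

Theorem 3 also locates the collapse in the last row. For large $k$, the critical size exceeds $e^{\sqrt k}$ while $d\le \ln k/(5\ln\ln k)$. At $d=\lceil C\log_2(2k)\rceil$ it is already $O(k\log k)$.

The main difficulty lies in Theorem 1. A binary bundle has finitely many behaviours on $t$ items, so a reduction can force some output to read bundles that all behave alike. Real-valued bundles need never behave alike, and large weights can exploit arbitrarily small differences between them. We show that real bundles nevertheless contain large classes on which the ability of an output to meet a target is constant. We then arrange that, when the underlying formula is unsatisfiable, one combination of classes is asked to meet every target.

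## 4 Why this is Bad News

The theorems answer several natural objections to Judd's result.

- *"We will train a larger network than the task needs."* With logistic nodes the widening factor must reach $(t-1)/d$. At that point the network can perform every task of $t$ items, so knowing that a smaller network would do has saved nothing.

- *"We will give every node a large fan-in."* For binary nodes with $k=1$, three items are hard at every $d\ge3$. For threshold nodes with large $k$, a large fan-in lowers the critical size. The fan-in of the hidden nodes can be raised as well, by adding input posts that are always 0.

- *"We will use better hidden units, or put a small network at each output."* The hardness in Theorem 1 survives arbitrary real-valued hidden functions. It also survives any semialgebraic output device, such as a fixed network of rectified linear units, once $t$ exceeds the VC dimension of the device (Corollary 7).

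- *"Our weights have only a fixed resolution."* This can make matters worse. With a fixed finite set of weights and a large fan-in, logistic networks are hard to load at $k+2$ items (Corollary 8).

- *"We need only most of the items."* Let $t$ be any constant above the critical size. With logistic nodes, $dk+1$ of the items can always be loaded, and it is NP-hard to load $dk+2$ of them, even if the loader chooses which (Corollary 9).

## 5 Why this is Not Bad News

Judd's proposal of a minimum fan-in is right for logistic nodes, provided the precision may grow logarithmically with the size of the network. Each additional bundle read by the outputs buys exactly $k$ more items.

Theorem 3(a) gives an algorithm that does much better than memorization. At fixed fan-in, a widening factor of $O(\log t)$ suffices for threshold nodes, however many outputs share the hidden layer. Each output then has only $O(\log t)$ weights, so the algorithm must make real use of the promise that the task is performable.

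Logistic nodes can imitate threshold nodes, so the same algorithm loads logistic networks. For $d=3$, a widening factor of $O(\log t)$ thus suffices for the tasks that $A$ can perform with thresholds. The tasks that it can perform with logistic nodes require a factor of $\lceil(t-1)/3\rceil$.

Our reductions have very large constants, and they say little about networks of moderate size. We have not settled the case $d=2$, nor the exact value of $\tau_{LSFns}$ at small and intermediate fan-in. The algorithms are claimed only for the two-layer networks of Section 2.

## 6 Conclusions

Loading is NP-hard for all three node function sets, but it becomes so at very different task sizes. A logistic network is limited by the number of weights at one output. A look-up network is limited by the number of states of one bundle. A threshold network resembles a look-up network at small fan-in, while at large fan-in it is limited by the number of nodes in one bundle.

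## Appendix

This appendix proves three lemmas, and then the theorems and their corollaries.

The *density* of a subset of a finite set is the fraction of the set that it occupies. The *trace* of a hidden node is the vector in $\mathbb R^t$ of its values on the $t$ stimuli.

In every reduction the stimuli are the $t$ unit vectors. A threshold node can then have any trace in $\{0,1\}^t$, and a logistic node any trace in $(0,1)^t$. Hardness passes from $t$ to $t+1$ by adding an input post and an item whose response is all $*$.

### A general reduction

We start from *layered label cover*. An instance has variables in layers $0,\dots,\nu$, and each variable $v$ has a nonempty label set $L_v$. Some pairs $(v,u)$, with $v$ in an earlier layer than $u$, carry a map $\pi_{vu}:L_v\to L_u$. A *chain* is a choice $v_0,\dots,v_\nu$ of one variable per layer in which every pair carries a map.

We use the following known theorem ([9]; see [4, Theorem 10] for this form). For all $\nu$ and $\Gamma$ there is a polynomial-time reduction from SAT to instances with label sets of bounded size, such that:

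- If the formula is satisfiable, there are labels $\ell_v\in L_v$ with $\pi_{vu}(\ell_v)=\ell_u$ for every map.
- If it is not, then for any sets $\Lambda_v\subseteq L_v$ of size at most $\Gamma$, some chain has $\pi_{v_iv_j}(\Lambda_{v_i})\cap\Lambda_{v_j}=\emptyset$ for all $i<j$.

An *alphabet* consists of a finite set $Y$, a tolerance $\eta\in(0,1)$, a grid
$$\Omega=\{0,1/M,\dots,(M-1)/M\}^m,$$
and, for each $y\in Y$, a permutation $\varphi_y$ of $\Omega$ and an element $\omega^y\in\Omega$. We call $(\alpha,\beta)\in\Omega^2$ a *$y$-pair* if $\|\beta-\varphi_y(\alpha)\|_\infty\le\eta$.

The shape of the next reduction, and its Claim 2, follow reductions for hypergraph colouring [10,3].

**Lemma 4.** *Fix integers $K,\nu\ge1$, a number $\delta\in(0,1)$, and an alphabet with $M\ge\max(2/\eta,6/\delta)$. From a formula one can construct in polynomial time some disjoint sets, called clouds, of at least $M$ points each, and for each $y\in Y$ a set of ordered triples of distinct points, called $y$-triples, with these properties.*

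*(i) If the formula is satisfiable, there is a map $g$ from points to $\Omega$ such that, for every $y$-triple $(a,b,c)$, either $(g(a),g(b))$ is a $y$-pair or $g(c)=\omega^y$.*

*(ii) Suppose it is unsatisfiable, and each cloud is given a list of at most $K$ subsets of density at least $\delta$. Then there are clouds $X_0,\dots,X_\nu$ such that, whenever $i<j$, the sets $B,B'$ are listed for $X_i$, and $Z$ is listed for $X_j$, the product $B\times B'\times Z$ contains a $y$-triple for every $y\in Y$.*

**Proof:** Put $\kappa=\lceil36/(\delta\eta)^2\rceil$. In the two claims, $L$ is any nonempty finite set and $y\in Y$.

*Claim 1: If $B,B'\subseteq\Omega^L$ have density at least $\delta$, there are distinct $x\in B$ and $x'\in B'$, and a set $S(B,B',y)\subseteq L$ of size at most $\kappa$, such that $(x(\ell),x'(\ell))$ is a $y$-pair for every $\ell$ outside that set.*

Since $\delta|\Omega^L|\ge6$, we may shrink $B$ and $B'$ to disjoint sets of density at least $\delta/3$. Apply $\varphi_y$ in every position to the elements of $B$, which preserves density. In the resulting set and in $B'$, replace each element by the closed cube of side $1/M$ having it as lowest corner. This gives compact sets $P,P'\subseteq[0,1]^{m|L|}$ of volume at least $\delta/3$. Let $\rho$ be the Euclidean distance between them.

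The Poincaré inequality for the unit cube states that $\operatorname{Var}f\le\pi^{-2}\int|\nabla f|^2$ for Lipschitz $f$, in every dimension. Take $f$ to be the distance to $P$. It is 1-Lipschitz, vanishes on $P$, and is at least $\rho$ on $P'$. For independent uniform $\xi,\xi'$ we obtain
$$(\delta/3)^2\rho^2\le\tfrac12\,\mathbb E\,(f(\xi)-f(\xi'))^2=\operatorname{Var}f\le1.$$
So some point of $P$ is within $3/\delta$ of some point of $P'$. These two points differ by more than $\eta/2$ in at most $\kappa$ coordinates. In all other coordinates, the corners of their cubes differ by at most $\eta/2+1/M\le\eta$. This proves Claim 1.

*Claim 2: If $Z\subseteq\Omega^L$ has density at least $\delta$, there is a set $J(Z,y)\subseteq L$ of size at most $\kappa|\Omega|^\kappa\ln(1/\delta)$ with this property. For every $S\subseteq L\setminus J(Z,y)$ with $|S|\le\kappa$, some $z\in Z$ equals $\omega^y$ throughout $S$.*

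Call a set $S\subseteq L$ of size at most $\kappa$ bad if there is no such $z$. Take a maximal family of disjoint bad sets, and say it has $j$ members. By independence of the positions, $\delta\le(1-|\Omega|^{-\kappa})^j$, so $j\le|\Omega|^\kappa\ln(1/\delta)$. The union of the family serves as $J(Z,y)$. This proves Claim 2.

Now take a layered label cover instance with
$$\Gamma\ge K^2|Y|\kappa+K|Y|\kappa|\Omega|^\kappa\ln(1/\delta).$$
The cloud of $v$ is a copy of $\Omega^{L_v}$. For each map $\pi_{vu}$, take distinct $x,x'$ in the cloud of $v$ and $z$ in the cloud of $u$. Declare $(x,x',z)$ a $y$-triple if, for every $\ell\in L_v$,
$$(x(\ell),x'(\ell))\text{ is a $y$-pair}\quad\text{or}\quad z(\pi_{vu}(\ell))=\omega^y.$$
Clouds have bounded size, so the construction takes polynomial time.

For (i), let $g(x)=x(\ell_v)$ on the cloud of $v$.

For (ii), let $\Lambda_v$ be the union of all the sets $S(B,B',y)$ and $J(Z,y)$, where $y\in Y$ and $B,B',Z$ are listed for the cloud of $v$. Then $|\Lambda_v|\le\Gamma$. Let $X_0,\dots,X_\nu$ be the clouds of the chain supplied by the label cover theorem.

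Given $i<j$ and $B,B',Z,y$, take $x,x'$ from Claim 1. The set $\pi_{v_iv_j}(S(B,B',y))$ has at most $\kappa$ elements and avoids $J(Z,y)$. By Claim 2, some $z\in Z$ equals $\omega^y$ on it. Then $(x,x',z)$ is a $y$-triple. □

### Real-valued signals

The next lemma supplies the lists. It is a weak form of semialgebraic regularity [2], close to the oblivious regularity lemma of Tidor and Yu [22]. We give a direct proof because we need each list to depend on its own set alone. A *sign* is $+$, $0$ or $-$.

**Lemma 5.** *For all $D,q$ there are $K$ and $\delta\in(0,1)$ as follows. To every nonempty finite set $X$ with a map $p:X\to\mathbb R^D\setminus\{0\}$ one can assign a list of at most $K$ subsets of density at least $\delta$. For any three such sets and any $q$ trilinear forms on $\mathbb R^D$, there are listed subsets, one for each set, on whose product every form $F(p(a),p(b),p(c))$ has constant sign.*

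**Proof:** It suffices to treat $q=1$. For each further form, replace every listed subset by the members of its own list.

Among the nonzero subspaces $V$ that maximize the density of $p^{-1}(V)$ divided by $\dim V$, take one of least dimension. Then $X'=p^{-1}(V)$ has density at least $1/D$. Moreover, each proper nonzero subspace $W\subset V$ receives less than a fraction $\dim W/\dim V$ of $X'$.

Under this condition, the generalized Forster theorem ([11,15]; stated in [8, Section 2]) provides linear coordinates on $V$ in which the vectors $p(x)/\|p(x)\|_2$, for uniform $x\in X'$, have second-moment matrix $I/\dim V$. Positive scaling does not affect signs, so we work with these unit vectors.

Cut the unit sphere into at most $K$ cells of diameter at most $D^{-3/2}/5$, where $K$ depends only on $D$. This partitions $X'$. List the parts that hold at least a fraction $1/(7KD^3)$ of $X'$, and put $\delta=1/(7KD^4)$. The unlisted parts together hold at most a fraction $1/(7D^3)$ of $X'$.

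Given three sets and a form $F$, restrict $F$ to their three subspaces and write it in the chosen coordinates. If it vanishes identically, any listed parts will do. Otherwise scale it so that its squared coefficients sum to 1. Then $|F(\xi,\xi',\xi'')|\le\|\xi\|_2\|\xi'\|_2\|\xi''\|_2$.

For independent uniform elements of the three sets $X'$, the second moments give $\mathbb E F^2\ge D^{-3}$. Since $F^2\le1$,
$$\Pr\left[F^2\ge\frac1{2D^3}\right]\ge\frac1{2D^3}>\frac3{7D^3}.$$
Hence $|F|\ge D^{-3/2}/\sqrt2$ at some triple whose members all lie in listed parts. On the product of those parts, $F$ differs from this value by at most $3D^{-3/2}/5$, and so keeps its sign. □

A *read-out family* on $\mathbb R^N$ is a family of functions $G_w:\mathbb R^N\to\{0,1\}$, with finitely many real parameters $w$, such that $\{(w,\xi):G_w(\xi)=1\}$ is semialgebraic. A $t\times N$ matrix *admits* $y\in\{0,1\}^t$ if some $G_w$ takes the value $y_i$ on row $i$, for every $i$.

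The main example is the family of *halfspaces*, where $G_w(\xi)=1$ exactly when $w_0+\sum_j w_j\xi_j>0$. For these we use Radon's argument.

> **(R)** If the columns of a matrix and the all-ones vector do not span $\mathbb R^t$, then some $y$ is not admitted by halfspaces.

To see this, take $\lambda\ne0$ orthogonal to all those vectors. Its entries sum to 0, so some entry is positive. Let $y_i=1$ exactly when $\lambda_i>0$. The values $f_i$ of an affine function realizing $y$ would satisfy both $\sum\lambda_if_i=0$ and $\sum\lambda_if_i>0$.

The next lemma combines the previous two. Playing homogeneous products against concentration of measure is an idea known from lower bounds on sign-rank; see [14].

**Lemma 6.** *Fix $Y\subseteq\{0,1\}^t$, positive integers $N_1$ and $N\ge3N_1$, and a read-out family on $\mathbb R^N$ for which no $t\times N$ matrix admits every $y\in Y$. From a formula one can construct in polynomial time a set of points and, for each $y\in Y$, a set of $y$-triples of distinct points, with these properties.*

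*(i) If the formula is satisfiable, there are vectors $h(a)\in[0,|Y|)^t$ such that, for every $y$-triple $(a,b,c)$, one of*
$$h(b)-h(a),\qquad h(a)-h(b),\qquad h(c)$$
*is within $1/8$ of $y/2$ in every coordinate.*

*(ii) Suppose it is unsatisfiable. Assign any real $t\times N_1$ matrix $H_a$ to each point $a$, and let $H_*$ be any real $t\times(N-3N_1)$ matrix. Then for some $y$ and some $y$-triple $(a,b,c)$, the matrix $[H_a\ H_b\ H_c\ H_*]$ does not admit $y$.*

**Proof:** By the Tarski–Seidenberg theorem, the matrices admitting a given $y$ form a semialgebraic set. So there are finitely many polynomials in the entries of a matrix whose signs determine which members of $Y$ it admits. Say there are $q$ of them, of degree at most $\Delta$. Let $D$ be the number of monomials of degree at most $\Delta$ in $tN_1$ variables, and take $K,\delta$ from Lemma 5.

Define an alphabet whose grid has one coordinate for each $y\in Y$. Let $\eta=1/(8|Y|)$, and let $M$ be even and large enough for Lemma 4. The permutation $\varphi_y$ adds $1/2$ modulo 1 to coordinate $y$. The element $\omega^y$ has $1/2$ in coordinate $y$ and 0 elsewhere. Apply Lemma 4 with $\nu=1$.

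For (i), put $\psi(\alpha)=\sum_{y\in Y}\alpha_y\,y$ and $h(a)=\psi(g(a))$. We have
$$\psi(\omega^y)=y/2,\qquad \psi(\varphi_y(\alpha))-\psi(\alpha)=\pm y/2.$$
For a $y$-pair $(\alpha,\beta)$ we also have $\|\psi(\beta)-\psi(\varphi_y(\alpha))\|_\infty\le|Y|\eta=1/8$. Now (i) follows from Lemma 4(i).

For (ii), let $p(a)$ be the vector of all monomials of degree at most $\Delta$ in the entries of $H_a$. It includes the monomial 1, so it is nonzero. Give each cloud its list from Lemma 5, and let $X_0,X_1$ be the clouds from Lemma 4(ii).

With $H_*$ fixed, each of the $q$ polynomials, evaluated at $[H_a\ H_b\ H_c\ H_*]$, is a trilinear form in $p(a),p(b),p(c)$. Apply Lemma 5 to $X_0,X_0,X_1$. It gives listed sets $B,B',Z$ on whose product all the signs are constant. The set of admitted members of $Y$ is then constant on this product, and by hypothesis it omits some $y$. By Lemma 4(ii), the product contains a $y$-triple. □

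### Proof of Theorem 1

*The case $t\le dk+1$.* This is the memorization argument of [19], with explicit weights.

For each pair of stimuli, choose an input post at which they differ. Give the chosen posts weights $1,2,4,\dots$ and the others weight 0. The weighted sums $e_1,\dots,e_t$ of the stimuli are distinct integers, bounded in terms of $t$. Put $z_i=2^{e_i}$.

Number the hidden nodes of $A^k$ as $j=1,\dots,n$. Let node $j$ take on item $i$ the value
$$E(e_i\ln2-\ln j)=\frac{z_i}{z_i+j}.$$
The same expression with $j=0$ gives the all-ones vector. Any $t$ of these vectors form a Cauchy matrix with scaled rows, and so are independent.

Each output reads at least $t-1$ hidden nodes and has a bias. By solving a linear system, we can make its weighted sum $3$ where its target is 1 and $-3$ elsewhere. The resulting weights are rationals with $O(\log n)$ digits. Rounding the logarithms to $O(\log n)$ digits therefore changes each sum by less than $1/2$. Since $E(2.5)>0.9$, the task is performed.

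*The case $t\ge dk+2$.* Apply Lemma 6 to halfspaces, with $Y=\{0,1\}^t$, $N_1=k$ and $N=dk$. Its hypothesis holds by (R).

Let $A$ have one hidden node for each point, together with $d-3$ spare hidden nodes. For each $y$ and each $y$-triple, create an output with target $y$ that reads the three nodes of the triple and the spares.

*Claim: If the formula is satisfiable then $A$ can perform this task, and otherwise $A^k$ cannot.*

Suppose it is satisfiable. Give node $a$ the trace with entries $(1+h(a)_i)/(1+|Y|)$, which lie in $(0,1)$. For a given output, let $u$ be the vector from Lemma 6(i) that is close to $y/2$. Then $24(u_i-1/4)$ is an affine function of the signals that the output receives on item $i$. It is at least $3$ when $y_i=1$ and at most $-3$ when $y_i=0$. Use it as the output's weighted sum.

Suppose instead that the formula is unsatisfiable, and consider any configuration of $A^k$. Let the columns of $H_a$ be the traces in the bundle of $a$, and let the columns of $H_*$ be the traces in the spare bundles. By Lemma 6(ii), some output has a target that no halfspace realizes on its inputs. That output fails. □

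**Corollary 7.** *Fix a read-out family on $\mathbb R^{dk}$ of VC dimension less than $t$. It is NP-hard to distinguish $t$-item tasks that a $d$-architecture $A$ can perform with LLFns from those that $A^k$ cannot perform with arbitrary real-valued hidden functions and outputs from this family. Also, Theorem 1 holds for QLFns.*

**Proof:** The bound on VC dimension is the hypothesis of Lemma 6 for $Y=\{0,1\}^t$, and the argument above placed no restriction on the traces in $A^k$. For the last statement, QLFns contains LLFns, and a quasi-linear output that meets its target yields a halfspace that realizes it. □

### Proof of Theorem 2 and Theorem 3(b)

If $t\le2^k$, let every bundle of look-up nodes emit a distinct $k$-bit word for each item. Each output can then look up its response.

For hardness, let $t=2^k+1$, and let $Y$ be the set of pairs $\{i<j\}$ of items. A set of items *separates* a pair if it contains exactly one member of it. Let $Q$ be the number of sets of $(t-1)/2$ items. Each pair is separated by a fraction $\frac12+\frac1{2t}$ of these sets.

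Take $m=1$ and $\eta=1/(4tQ)$. Let $M$ be a multiple of $4tQ$ that is at least $\max(2/\eta,6|Y|,d|Y|)$. Divide $\Omega$ into $Q$ equal blocks of consecutive elements, one for each set of $(t-1)/2$ items. An element *separates* a pair if the set of its block does.

Call an element *inner* if it is not among the first or last $\eta M$ of its block. Every grid element within $\eta$ of an inner element lies in the same block. The elements that are not inner have density $2Q\eta=1/(2t)$.

For each $y$, the inner elements separating $y$ therefore have density at least $1/2$, while the elements not separating $y$ have density less than $1/2$. Choose a permutation $\varphi_y$ that maps the latter into the former, and choose $\omega^y$ to separate $y$. Then at least one member of every $y$-pair separates $y$.

Apply Lemma 4 with $K=1$, $\delta=1/|Y|$ and $\nu=|Y|$. Let the points be the hidden nodes. For each $y=\{i<j\}$ and each set of $d$ points containing a $y$-triple, create an output that reads those points. Its target is 1 on item $i$, 0 on item $j$, and $*$ elsewhere. There are polynomially many outputs.

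*Claim: If the formula is satisfiable then $A$ can perform this task with LSFns, and otherwise $A^k$ cannot perform it with LUFns.*

Suppose it is satisfiable. Let node $a$ fire on the set of items belonging to the block of $g(a)$. By Lemma 4(i), every output reads a node that separates its pair. The output copies or negates that node.

Suppose it is unsatisfiable, and consider any configuration of $A^k$. A bundle has only $2^k$ states, so it has the same state on some two items. Colour each point with such a pair. In each cloud, list a largest colour class.

Among the $|Y|+1$ clouds of Lemma 4(ii), two have listed classes of the same colour $y$. So there is a $y$-triple whose points all have colour $y$. A listed class has at least $M/|Y|\ge d$ points, so the triple extends to a set of $d$ points of colour $y$. The corresponding output receives identical signals on two items that demand different responses. □

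### Proof of Theorem 3(a)

If $t\le k+1$, let node $j$ of each bundle fire on stimulus $j$ alone, for $j<t$. This is a threshold function, since the stimuli are vertices of a cube. These traces and the all-ones vector span $\mathbb R^t$, so every target can be met.

Now suppose that $8((d+2)!)^2\ln(2t)<k$, and write binary signals as $\pm1$. Put
$$U=(d+1)!,\qquad \varepsilon=\sqrt{8\ln(2t)/k}.$$
Then $U\varepsilon<1/d$.

Every threshold function of $d$ signals has a representation with weights at most $U$ in magnitude and weighted sum always at least 1 in magnitude. Indeed, the representations satisfying the second condition form a nonempty polyhedron containing no line. A vertex of it solves a nonsingular system of $d+1$ equations with entries $\pm1$, and Cramer's rule gives the bound.

Let $\mathcal H\subseteq\{\pm1\}^t$ be the set of traces that a threshold node can have on the given stimuli. It can be found with $2^t$ linear programs. Next, solve a linear program with the following unknowns:

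- a probability distribution $\mu_v$ on $\mathcal H$ for each hidden node $v$ of $A$;
- a bias $b_o$ for each output $o$;
- numbers $\theta_{ov}(h)$ with $|\theta_{ov}(h)|\le U\mu_v(h)$, for each $h\in\mathcal H$ and each $v$ read by $o$.

Write $f_{ov}=\sum_h\theta_{ov}(h)\,h$. The program requires $b_o+\sum_v(f_{ov})_i$ to be at least $1$ when output $o$ must fire on item $i$, and at most $-1$ when it must not. The promised configuration of $A$ gives a feasible solution, with each $\mu_v$ concentrated on one trace.

*Claim: For every distribution $\mu$ on $\mathcal H$ there are $h^1,\dots,h^k\in\mathcal H$ whose span is within $\ell_\infty$-distance $U\varepsilon$ of every vector $f=\sum_h\theta(h)h$ with $|\theta(h)|\le U\mu(h)$.*

This is a sampled version of width estimates such as those of Carl and Pajor [6]. Draw the $h^j$ independently from $\mu$, and let $\zeta_j$ be independent random signs. Symmetrization, contraction, and Massart's bound for the $2t$ vertices of the $\ell_1$ ball [21, Chapter 26] give
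$$\mathbb E\sup_{\|\lambda\|_1\le1}\Big(\mathbb E_{h\sim\mu}|\lambda\cdot h|-\frac1k\sum_j|\lambda\cdot h^j|\Big)\le2\,\mathbb E\Big\|\frac1k\sum_j\zeta_jh^j\Big\|_\infty\le\varepsilon.$$
Fix a sample for which the supremum is at most $\varepsilon$. If $\|\lambda\|_1\le1$ and $\lambda$ is orthogonal to every $h^j$, then
$$\lambda\cdot f\le U\,\mathbb E_{h\sim\mu}|\lambda\cdot h|\le U\varepsilon.$$
By duality, the maximum of $\lambda\cdot f$ over such $\lambda$ is the distance from $f$ to the span. This proves the claim.

For each $v$, try all $|\mathcal H|^k\le2^{tk}$ tuples. Using linear programming, find one whose span is at distance less than $1/d$ from $f_{ov}$ for every $o$ that reads $v$. Give these traces to the bundle of $v$.

At output $o$, keep the bias $b_o$, and use the coefficients of the $d$ approximating vectors as weights. The weighted sum changes by less than 1 on each item, so it has the required sign. □

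### Proof of Theorem 3(c)

Alon, Frankl and Rödl [1] showed that there is an absolute $\gamma>0$ with the following property. For every $t$ there is a $t\times t$ pattern of nonzero signs such that every real matrix with that pattern has rank at least $\gamma t$.

Take $t=\lfloor(dk+1)/\gamma\rfloor+1$, and let $Y\subseteq\{0,1\}^t$ be the set of columns of such a pattern, with 1 standing for $+$. No $t\times dk$ matrix admits all of $Y$ by halfspaces. If one did, lowering the biases slightly would give a matrix with this pattern and rank at most $dk+1$.

Put $\beta=\lceil\log_2(16t)\rceil$. If $C$ is a large enough absolute constant, then $t\le Cdk$, and $d\ge C\log_2(2k)$ implies $3\beta\le d$. Apply Lemma 6 with $N_1=\beta k$ and $N=dk$.

Let $A$ have $\beta$ hidden nodes for each point, together with $d-3\beta$ spares. For each $y$-triple, create an output with target $y$ that reads the nodes of its three points and the spares.

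If the formula is satisfiable, let the nodes of $a$ emit the binary digits of $\lfloor16h(a)_i\rfloor$ on item $i$. This integer is less than $16t$. Rounding down to multiples of $1/16$ changes each entry of the three vectors in Lemma 6(i) by less than $1/16$. So each output has a linear function of its inputs that is within $3/16$ of $y/2$, and it compares this function with $1/4$.

If the formula is unsatisfiable, Lemma 6(ii) shows as before that $A^k$ cannot perform the task. □

### Proof of Theorem 3(d)

We use a theorem of Guruswami and Lee ([13]; see also [3, Section 1.1]). For fixed $d\ge4$ and $\chi\ge2$, it is NP-hard to distinguish two kinds of $d$-uniform hypergraph:

- those having a colouring with $\lfloor d/2\rfloor$ colours in which every edge contains every colour;
- those in which every colouring with $\chi$ colours leaves some edge monochromatic.

Take $t=k+2$ and $\chi=2^{kt}$. Let the vertices be the hidden nodes. For each edge and each $y\in\{0,1\}^t$, create an output that reads the edge and has target $y$.

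In the first case, use $\lfloor d/2\rfloor\ge2^t$ to map the colours onto $\{0,1\}^t$, and give each node the resulting trace. Every output reads a node whose trace is its target, and copies it.

In the second case, take any configuration of $A^k$, and colour each vertex by the $k$ traces of its bundle. Some edge is monochromatic. The outputs reading it see at most $k$ distinct traces, so by (R) one of them fails. □

**Corollary 8.** *Let $\mathcal F$ be LLFns with all weights and biases restricted to a fixed finite set containing $0$, $\pm3$ and $6$. If $d\ge2^{k+3}$, then $Load_{\mathcal F}(d,k,k+2)$ is hard.*

**Proof:** On unit stimuli, the hidden signals lie in a fixed finite set $\Sigma$. Repeat the last proof with $\chi=|\Sigma|^{kt}$. In the first case, represent the hidden bits by $E(\pm3)$. An output copies a signal $\xi$ by computing $E(6\xi-3)$, which is above $0.9$ or below $0.1$ as required. In the second case, (R) applies unchanged. □

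**Corollary 9.** *Suppose one of Theorems 1–3 gives hardness with $t_0$ items, and fix $t\ge t_0$. It is NP-hard to distinguish $t$-item tasks that $A$ can perform from those for which no configuration of $A^k$ is correct on $t_0$ items.*

**Proof:** Use $t$ unit stimuli. For each set $I$ of $t_0$ items, take a separate copy of the hard instance, with its hidden nodes reading all $t$ posts. Place its targets on $I$, with $*$ elsewhere.

If the original architecture can perform its task, so can the combined one. Conversely, a configuration of the widened network that is correct on $I$ yields a configuration of the original widened network that performs the original task. □

## References

[1] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *Proc. FOCS*, 1985.

[2] N. Alon, J. Pach, R. Pinchasi, R. Radoičić, and M. Sharir. Crossing patterns of semi-algebraic sets. *J. Combinatorial Theory A*, 111, 2005.

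[3] P. Austrin, A. Bhangale, and A. Potukuchi. Improved inapproximability of rainbow coloring. arXiv:1810.02784, 2018.

[4] L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. In *Proc. SODA*, 2022. arXiv:2107.09423.

[5] A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 5:117–127, 1992.

[6] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Inventiones Mathematicae*, 94, 1988.

[7] D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

[8] I. Diakonikolas, D. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. arXiv:2107.05582, 2021.

[9] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Computing*, 34, 2005.

[10] I. Dinur, O. Regev, and C. Smyth. The hardness of 3-uniform hypergraph coloring. *Combinatorica*, 25, 2005.

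[11] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Computer and System Sciences*, 65, 2002.

[12] S. Goel, A. Klivans, P. Manurangsi, and D. Reichman. Tight hardness results for training depth-2 ReLU networks. arXiv:2011.13550, 2020.

[13] V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. In *Proc. SODA*, 2015.

[14] H. Hatami, P. Hatami, W. Pires, R. Tao, and R. Zhao. Lower bound methods for sign-rank and their limitations. In *Proc. APPROX/RANDOM*, 2022.

[15] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning partitions almost optimally. In *Proc. FOCS*, 2020.

[16] J. S. Judd. *Complexity of Connectionist Learning with Various Node Functions.* COINS Technical Report 87-60, University of Massachusetts, 1987.

[17] J. S. Judd. *Neural Network Design and the Complexity of Learning.* MIT Press, 1990.

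[18] S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. *J. Computer and System Sciences*, 77, 2011.

[19] R. Livni, S. Shalev-Shwartz, and O. Shamir. On the computational efficiency of training neural networks. arXiv:1410.1141, 2014.

[20] D. Myrisiotis. The complexity of ReLU network synthesis from a parameter multiset. arXiv:2611.04074, 2026.

[21] S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning.* Cambridge University Press, 2014.

[22] J. Tidor and H.-H. H. Yu. Multilevel polynomial partitioning and semialgebraic hypergraphs: regularity, Turán, and Zarankiewicz results. arXiv:2407.20221, 2024.
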